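\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[round]{natbib}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathbb{L}}
\newcommand{\x}{\mathbf{x}}

\title{A Short Proof of the Coverage Theorem \\ for Bayesian Optimal Treatment Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian optimal treatment regime gives a patient whichever of two treatments has the smaller posterior expected loss. Because this choice depends on the data, it can alter the frequentist coverage of the credible interval reported for the chosen treatment. For normally distributed estimates, Klausch et al.\ (2018) determined when the coverage is equal to, above, or below its pre-selection level $1-\alpha$, and showed that it moves by less than $\alpha/2$. We give a short elementary proof of their theorem, for correlated estimates and with all strict inequalities. One difference of squares replaces their four-case analysis and expresses the change in coverage, up to an explicit sign, as the probability of a single event. Combined with \v{S}id\'ak's inequality, this formula also shows that the best possible bound is $\alpha(1-\alpha)/2$.
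\end{abstract}

\section{Introduction}

When data are used to choose between two treatments, the clinician also needs to know how well the chosen treatment is likely to work. The estimate that won the comparison tends to be too favourable, so it is not clear that the accompanying interval can be trusted. \citet{klausch} met this problem in estimating optimal treatment regimes (OTR) for oropharynx cancer. Their main theoretical result, Theorem~2 of their paper, describes the effect of selection on intervals with coverage $1-\alpha$ in a bivariate normal model. Coverage is unchanged if the true losses or the variances agree. Otherwise it rises if the better treatment has the larger variance and falls if it has the smaller one, in either case by less than $\alpha/2$.

The question belongs to the literature on inference for a selected mean, much of which constructs adjusted intervals \citep{fuentes,andrews,zrnic,shi}. Closest to the present setting is the result of \citet{benjamini} that no adjustment is needed for the larger of two estimators with exchangeable and symmetric errors. This corresponds to the case of equal variances. For unequal variances, \citet[eq.~(4.5)]{shi} calibrate their intervals with an error term of $m+1$ normal tail probabilities for $m$ competitors, which for $m=2$ matches the lower bound $1-\frac32\alpha$. The only proof we know of the complete theorem, including the direction of the change, is the original one. It splits the coverage into six probabilities and first derives the outer bounds. It then compares the sum with an auxiliary probability in four cases, determined by the order of the variances and by the size of the treatment effect relative to the difference in interval widths.

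This paper makes two contributions. First, we prove the theorem by one calculation. We use the same symmetries of the standardized errors as \citet{klausch}, namely exchange of the coordinates and change of sign; these are also the hypotheses of \citet{benjamini}. The simplification comes from applying both symmetries before making any comparison. The outcomes where selection gains coverage and those where it loses coverage are then moved into one half-strip, and there a difference of squares shows that one set contains the other. Second, we read off from the resulting formula the best possible bound, $\alpha(1-\alpha)/2$. Only this refinement uses an outside result, the inequality of \citet{sidak}. A constant of the same form, at a \v{S}id\'ak-adjusted level, enters the calibration of \citet[eq.~(4.6)]{shi}, and we claim no priority for it.

Section~\ref{sec:theory} fixes the notation and assumptions, Section~\ref{sec:coverage} states the results, and Section~\ref{sec:discussion} comments on the argument. Appendix~\ref{sec:proofs} contains the proofs.

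\section{Theoretical framework}\label{sec:theory}

We adopt the setting of \citet{klausch}. For a patient with covariates $\x$, let $\mu_{\Loss}(a,\bm{\theta},\x)$ be the expected loss of treatment $a\in\{0,1\}$ under parameter $\bm{\theta}$. We hold $\x$ fixed and write
\[
\ell(a):=\mu_{\Loss}(a,\bm{\theta}_0,\x)
\]
for the expected loss at the true parameter $\bm{\theta}_0$. The data yield a credible interval $I(a)$ for each treatment and a decision $a^*$. All probabilities refer to repeated sampling of the data, and the quantity of interest is the coverage after selection,
\[
C:=P\big(\ell(a^*)\in I(a^*)\big).
\]
Fix $0<\alpha<1$. The assumptions are the following.
\begin{itemize}
\item[(A1)] Each interval $I(a)$ lies entirely above $\ell(a)$ with probability $\alpha/2$ and entirely below $\ell(a)$ with probability $\alpha/2$.
\item[(A2)] The widths of the intervals do not depend on the data.
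\item[(A3)] The centres of $I(1)$ and $I(0)$ have a non-singular bivariate normal distribution with variances $\sigma^2(1)$ and $\sigma^2(0)$, and $a^*$ is the treatment with the smaller centre.
\end{itemize}
Assumption (A3) spells out two conventions from Appendix~A of \citet{klausch}. The `mean' of an interval, on which the Bayes decision is based, is identified there with its centre, and the covariance matrix is taken to be positive definite.

\section{Frequentist coverage after selection}\label{sec:coverage}

Under (A1) alone, a union bound gives $C\ge 1-2\alpha$ \citep[Theorem~1]{klausch}. With all three assumptions, the effect of selection is governed by the sign of
\[
\kappa:=\big(\ell(1)-\ell(0)\big)\big(\sigma^2(0)-\sigma^2(1)\big).
\]
Thus $\kappa$ is positive when the treatment with the smaller true loss has the larger variance, negative when it has the smaller variance, and zero when the losses or the variances coincide.

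\begin{theorem}[Klausch et al., 2018, Theorem 2]\label{thm:main}
Under (A1)--(A3),
\begin{itemize}
\item[(i)] $C=1-\alpha$ if $\kappa=0$,
\item[(ii)] $1-\alpha<C<1-\frac12\alpha$ if $\kappa>0$,
\item[(iii)] $1-\frac32\alpha<C<1-\alpha$ if $\kappa<0$.
\end{itemize}
\end{theorem}

Appendix~\ref{sec:proofs} derives all three parts from an exact formula for $C$. The same formula determines how far the outer bounds can be tightened.

\begin{theorem}\label{thm:sharp}
Under (A1)--(A3),
\[
|C-(1-\alpha)|<\tfrac12\alpha(1-\alpha).
\]
The constant cannot be reduced in either direction, even for independent centres.
\end{theorem}

For intervals with 95\% coverage, Theorem~\ref{thm:main} places $C$ between $0.925$ and $0.975$. By Theorem~\ref{thm:sharp}, the infimum and supremum are $0.92625$ and $0.97375$.

\section{Discussion}\label{sec:discussion}

Our proof compares the OTR with the rule that always reports the interval of the truly better treatment, which has coverage $1-\alpha$. The two rules differ in coverage only when the worse treatment is selected and exactly one interval misses its target. If the miss is for the better treatment, selection gains coverage; if it is for the worse treatment, selection loses coverage. A miss in the noisier estimate is the more likely to go with a wrong selection, and identity~\eqref{eq:squares} below turns this intuition into a pointwise comparison. That identity does not involve the treatment effect, which is why small and large effects need no separate arguments.

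The formula is not tied to the normal distribution, as we note at the end of the appendix. It does rely on two treatments, equal tail probabilities, and fixed widths, and we make no claim for credible intervals whose widths vary with the data.

\begin{appendices}

\section{Proofs}\label{sec:proofs}

We work with ordinary confidence intervals for two normal means. Let
\[
X=\mu+\sigma U,\qquad Y=\nu+\tau V,
\]
where $\sigma,\tau>0$ and $(U,V)$ is bivariate normal with standard normal marginals and correlation $\rho\in(-1,1)$. The vectors $(U,V)$, $(V,U)$ and $(-U,-V)$ have the same distribution. This distribution has a positive density, so lines have probability zero and non-empty open sets have positive probability.

Define $\xi>0$ by $P(V>\xi)=\alpha/2$. If we report $X\pm\sigma\xi$ for $\mu$ when $X<Y$, and $Y\pm\tau\xi$ for $\nu$ otherwise, the coverage is
\begin{equation}\label{eq:C}
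C=P(|U|<\xi,\ X<Y)+P(|V|<\xi,\ X\ge Y).
\end{equation}
Put $\delta=|\mu-\nu|$, $s=\min\{\sigma,\tau\}$, $t=\max\{\sigma,\tau\}$, and
\[
H=\{|U|<\xi<V\},\qquad A=sV-tU,\qquad B=tV-sU .
\]

\begin{theorem}\label{thm:formula}
The coverage \eqref{eq:C} satisfies
\begin{equation}\label{eq:formula}
C=1-\alpha+\sgn\big((\mu-\nu)(\tau-\sigma)\big)\,q,
\qquad q:=P(H,\ |A|<\delta<|B|),
\end{equation}
where $\sgn(0)=0$. If $\mu\ne\nu$ and $\sigma\ne\tau$, then $0<q<\alpha/2$.
\end{theorem}

We first check that this implies Theorem~\ref{thm:main}. Let $X,Y$ be the centres of $I(1),I(0)$, with standard deviations $\sigma,\tau$, and let $\mu=\ell(1)$ and $\nu=\ell(0)$. If $h$ is the constant half-width of $I(1)$, then (A1) reads $P(X>\mu+h)=P(X<\mu-h)=\alpha/2$. By normality, $\mu\pm h=\E X\pm\sigma\xi$, so $\E X=\mu$ and $h=\sigma\xi$. Likewise $\E Y=\nu$, and $I(0)$ has half-width $\tau\xi$. The coverage of $I(a^*)$ is therefore \eqref{eq:C}. The sign in \eqref{eq:formula} is that of $\kappa$, and (i)--(iii) follow.

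\begin{proof}[Proof of Theorem \ref{thm:formula}]
Relabelling the treatments changes neither side of \eqref{eq:formula}, so assume $\mu\ge\nu$. Then $X<Y$ means $\tau V-\sigma U>\delta$. Subtract $1-\alpha=P(|V|<\xi)$ from \eqref{eq:C}. The outcomes with $X\ge Y$ cancel, as do those where both intervals cover, leaving
\begin{align*}
C-(1-\alpha)
&=P(|U|<\xi<|V|,\ \tau V-\sigma U>\delta)-P(|V|<\xi<|U|,\ \tau V-\sigma U>\delta)\\
&=P(|U|<\xi<|V|,\ \tau V-\sigma U>\delta)-P(|U|<\xi<|V|,\ \tau U-\sigma V>\delta)\\
&=P(H,\ |\tau V-\sigma U|>\delta)-P(H,\ |\sigma V-\tau U|>\delta)\\
&=\sgn(\tau-\sigma)\,\big[P(H,\ |B|>\delta)-P(H,\ |A|>\delta)\big].
\end{align*}
The second line exchanges $U$ and $V$ in the last term. The third replaces $(U,V)$ by $(-U,-V)$ in the part of each event where $V<-\xi$: for a linear form $L$, this turns $\{|U|<\xi,\ V<-\xi,\ L>\delta\}$ into $H\cap\{L<-\delta\}$. The fourth uses the definitions of $A$ and $B$. Now
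\begin{equation}\label{eq:squares}
B^2-A^2=(t^2-s^2)(V^2-U^2)\ge 0\qquad\text{on } H.
\end{equation}
Hence the second event in the square brackets is contained in the first, and the difference of their probabilities is $q$. Since $q=0$ when $\mu=\nu$, this proves \eqref{eq:formula}.

We have $q\le P(H)<P(V>\xi)=\alpha/2$. If $\delta>0$ and $s<t$, the open set defining $q$ contains the point $(U,V)=(s\xi/t,\ \xi+\delta/t)$, because there $A=s\delta/t$ and $B=\delta+(t^2-s^2)\xi/t$. Thus $q>0$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. For the refinement we use the inequality of \citet{sidak}: if $(Z_1,Z_2)$ is bivariate normal with mean zero, then for all $c_1,c_2>0$,
\[
P(|Z_1|\le c_1,\ |Z_2|\le c_2)\ge P(|Z_1|\le c_1)\,P(|Z_2|\le c_2).
\]

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The open set $H\cap\{|A|>\delta\}$ contains $(0,v)$ for all large $v$, so $q<P(H)$. By symmetry and \v{S}id\'ak's inequality,
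\[
2P(H)=P(|U|<\xi)-P(|U|<\xi,\ |V|<\xi)\le(1-\alpha)-(1-\alpha)^2=\alpha(1-\alpha),
\]
with equality when $\rho=0$. Together with \eqref{eq:formula}, this gives the bound.

For sharpness take $\rho=0$, fix $t$, set $\delta=t\xi$, and let $s\downarrow0$. At every point of $H$ we have $|A|\to t|U|<\delta$ and $|B|\to tV>\delta$. Dominated convergence gives $q\to P(H)=\alpha(1-\alpha)/2$. Either sign in \eqref{eq:formula} can be obtained by choosing the order of $\mu$ and $\nu$.
\end{proof}

\citet{klausch} point out that their argument rests on symmetry rather than normality, and the same is true of ours. Formula \eqref{eq:formula} and the bounds $0\le q\le\alpha/2$ hold, with the same proof, whenever $(U,V)$ has a density invariant under $(u,v)\mapsto(v,u)$ and $(u,v)\mapsto(-u,-v)$ and $\xi$ satisfies $P(V>\xi)=\alpha/2$. If the density is positive everywhere, all of Theorem~\ref{thm:formula} holds. Some condition of this kind is needed for the strict inequalities, since bounded errors give $q=0$ once $\delta$ is large enough.

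\end{appendices}
\end{document}
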